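# How Many Channel Access Rankings Does Spatial Spectrum Reuse Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the temporal-spatial spectrum reuse policies of Zhang, Tay, Li, Esseghir and Gaïti, each secondary user (SU) holds a channel access rank and learns which channel has that rank. We determine how large a precomputed table of rank assignments must be if it is to contain a good assignment for every vector of channel idle probabilities. In the worst case over networks of $M$ SUs and over the number of channels, exact optimality needs $\exp((\pi\sqrt{2/3}+o(1))\sqrt M)$ entries, and trees already need $M^{\Theta(\log M)}$. For a fixed number $N\ge2$ of channels, the worst case is $\Theta(M^{N(N-1)/(N+1)})$. If a fraction $\varepsilon\in[1/M,1/400]$ of the throughput may be lost and the number of channels is unrestricted, the worst case is $\exp(\Theta(\varepsilon^{-1/2}\log(2\varepsilon M)))$, and unit disk graphs attain this order. Policies confined to smaller tables, even randomly drawn ones, have linear regret.**

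***Index Terms*—Cognitive radio, spectrum reuse, channel access rank, graph coloring, parametric optimization.**

## I. Introduction

In a cognitive radio network, secondary users (SUs) transmit on licensed channels while these are idle. When the idle probabilities are unknown, channel selection is a multi-user bandit problem [1]–[3]. A common design gives each SU a *channel access rank* $j$ and lets it search for the $j$-th best channel. If all SUs interfere with one another, the ranks can be fixed in advance without loss.

Zhang et al. [4] extended this design to interference graphs, in which non-adjacent SUs may share a channel. Their centralized policy, CCA, recomputes the ranks from current estimates by repeatedly solving an NP-hard problem, and they give a logarithmic regret bound for it. Their distributed policy CARL computes one rank assignment from the graph alone. It has linear regret in general, and logarithmic regret when that assignment is optimal.

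Improving the coloring algorithm cannot close this gap. Consider two adjacent SUs, each with two further neighbors of degree one, and three channels with idle probabilities $\mu_1>\mu_2>\mu_3$. The optimal channel loads are $(4,1,1)$ if $\mu_1+\mu_3>2\mu_2$, and $(3,3,0)$ if the inequality is reversed. This network needs two rank assignments. In general, one can prepare a *table* of assignments from the graph, so that online optimization becomes a table lookup. We ask how large this table must be.

For known idle probabilities, rank assignment is a form of the optimal cost chromatic partition problem [5]. It is classical that one coloring need not maximize the size of its $k$ largest classes for all $k$ [6], [7]. Minimum-cost colorings of trees can require arbitrarily many colors [8], [9]. For unit interval graphs, on the other hand, one coloring is optimal for all ordered costs [10].

For approximate optimality, the greedy bound of [11] shows that one assignment always secures a fraction $1-1/e$ of the optimum, and this constant was recently improved in [12]. Small sets of solutions for ordered objectives are studied as *portfolios* in [13], building on [14]. Their general bound for relative error $\varepsilon$ in dimension $N$ is $N^{O(1/\varepsilon)}$. We know of no earlier superpolynomial lower bound on the number of colorings needed to cover all ordered costs.

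Our main contributions are as follows.

1) We find the worst-case size of an exactly optimal table for $M$ SUs, including the constant in the exponent. On a logarithmic scale, one cannot improve on storing an entry for every integer partition of $M$.
2) We find the exact polynomial order for each fixed number of channels. We also show that the worst case for trees is $M^{\Theta(\log M)}$.
3) For relative loss $\varepsilon\le1/400$, we determine the logarithm of the worst-case size up to absolute constants. For fixed $\varepsilon>0$, the size is $M^{\Theta(1/\sqrt\varepsilon)}$. The exponent $1/\varepsilon$ given by the general portfolio bound is therefore reduced to $1/\sqrt\varepsilon$, and unit disk graphs show that it cannot be reduced further.
4) We turn these bounds into regret bounds for policies that draw their ranks from a table.

Our lower bounds make no complexity assumption. They hold even if the table is built with unlimited computation and full knowledge of the graph.

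Section II defines rank tables. Section III treats exact optimality, and Section IV treats approximation and regret. Section V concludes, and the proofs are in the appendices.

## II. Problem Formulation

Let $G$ be an interference graph whose vertices are the SUs. There are $N$ channels, each idle independently in every slot. Listed in decreasing order, their idle probabilities form a vector $\mu$ with $\mu_1\ge\dots\ge\mu_N\ge0$. We put $\mu_{N+1}=0$. An SU earns a unit reward when its channel is idle and no neighbor uses that channel.

A *rank assignment* $r$ gives each SU a rank in $\{1,\dots,N\}$ or leaves it silent, with no two adjacent SUs holding the same rank. An SU that has a rank is *served*. This follows the reward model and the coloring interpretation in [4]. Constraint (4) as printed there would also separate SUs at distance two, which the reward model does not require.

Let $\lambda_j(r)$ be the number of SUs of rank $j$. We call $\lambda(r)$ the *load vector*, and define the optimal throughput

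$$\mathrm{OPT}(\mu)=\max_r\ \langle\lambda(r),\mu\rangle. \tag{1}$$

An assignment $r$ is *$\varepsilon$-optimal* for $\mu$ if $\langle\lambda(r),\mu\rangle\ge(1-\varepsilon)\mathrm{OPT}(\mu)$. This notion is invariant under scaling of $\mu$, so our constructions need not observe $\mu_1\le1$. Relabeling the ranks so that the loads are nonincreasing never reduces the throughput.

*Definition 1:* An *$\varepsilon$-table* is a set of rank assignments that contains an $\varepsilon$-optimal one for every $\mu$. Its minimum size is $K_\varepsilon(G,N)$.

By continuity, it suffices to cover the vectors with distinct positive entries, which are those considered in [4].

*Definition 2:* A finite family $\mathcal F$ of vectors $\mu$ is *$\varepsilon$-separated* if no rank assignment is $\varepsilon$-optimal for two of its members.

Such a family gives $K_\varepsilon(G,N)\ge|\mathcal F|$, and all our lower bounds arise in this way. Separation is witnessed by finitely many strict inequalities. The members of $\mathcal F$ can therefore be perturbed to have distinct positive entries.

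Table I collects the quantities that we study. Logarithms are natural unless a base is shown.

**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $K_\varepsilon(M,N)$ | maximum of $K_\varepsilon(G,N)$ over graphs with at most $M$ SUs |
| $K_\varepsilon(M)$ | maximum of $K_\varepsilon(M,N)$ over $N$ |
| $K^{\rm tree}_0(M)$ | maximum of $K_0(G,N)$ over $N$ and trees with at most $M$ SUs |
| $R(n,\psi)$ | $n\,\mathrm{OPT}(\mu)$ minus the expected reward of policy $\psi$ in $n$ slots |

## III. Exactly Optimal Rank Tables

### A. General graphs

A sorted load vector is a partition of an integer $m\le M$. The number $p(m)$ of partitions satisfies $p(m)\le\exp(\pi\sqrt{2m/3})$ [15, Ch. 14]. Keeping one assignment for each feasible sorted load vector gives

$$K_0(M)\le(M+1)\exp\big(\pi\sqrt{2M/3}\big). \tag{2}$$

This count ignores both the graph structure and the fact that only extreme load vectors are needed. Nevertheless, its exponent is sharp.

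*Theorem 1:* As $M\to\infty$,
$$\log K_0(M)=\big(\pi\sqrt{2/3}+o(1)\big)\sqrt M .$$

*Proof:* See Appendix A. ■

Suppose that the central processor of CCA announces the ranks by broadcasting a fixed-length index into a table shared with the SUs. By Theorem 1, the necessary and sufficient worst-case length is asymptotic to $\pi\sqrt{2M/3}\,\log_2e\approx3.70\sqrt M$ bits.

### B. A fixed number of channels

The construction for Theorem 1 uses more channels as the network grows. For a fixed band, the table size is polynomial.

*Theorem 2:* For each fixed $N\ge2$, as $M\to\infty$,
$$K_0(M,N)\in\Theta\big(M^{N(N-1)/(N+1)}\big),$$
where the implied constants depend on $N$.

*Proof:* See Appendix B. ■

Thus two channels can require on the order of $M^{2/3}$ assignments, and three channels on the order of $M^{3/2}$.

### C. Trees

The coloring stage of CARL is motivated in [4] by its performance on sparse graphs, including trees. Although every tree has a two-coloring, its optimal ranks can vary with $\mu$ in superpolynomially many ways.

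*Theorem 3:* As $M\to\infty$, $\log K_0^{\rm tree}(M)\in\Theta(\log^2M)$.

*Proof:* See Appendix C. ■

## IV. Approximate Rank Tables and Learning

### A. Table size versus throughput

We next allow a small loss. A *unit disk graph* is the interference graph of SUs in the plane that interfere exactly when their distance is at most one.

*Theorem 4:* There are absolute constants $c,C>0$ with the following property. Let $M\ge400$, $0\le\varepsilon\le1/400$ and $\bar\varepsilon=\max\{\varepsilon,1/M\}$. Then
$$\frac{c\log(2\bar\varepsilon M)}{\sqrt{\bar\varepsilon}}\le\log K_\varepsilon(M)\le\frac{C\log(2\bar\varepsilon M)}{\sqrt{\bar\varepsilon}}.$$
The lower bound is attained by unit disk graphs, which need not be connected.

*Proof:* See Appendix D. ■

In particular, exact optimality on unit disk graphs requires $\exp(\Theta(\sqrt M))$ entries in the worst case.

### B. Regret bounds

We call a policy a *$K$-table policy* if it meets two conditions.

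1) Before sensing begins, it selects at most $K$ rank assignments. The selection may be random and may depend on $G$ and $N$, but not on $\mu$.
2) For every $\mu$ with distinct positive entries, the following holds in all but an expected $o(n)$ of the first $n$ slots. The SUs whose channels are not shared with a neighbor form one of the selected assignments, under some bijection between ranks and channels.

The entry and the bijection may change from slot to slot, using any feedback or communication.

CARL is a $1$-table policy. Its exploration probabilities tend to zero and have a divergent sum, so every SU eventually orders the channels correctly and rarely departs from its rank.

*Proposition 1:* Fix $G$, $N$ and $0\le\varepsilon<1$, and consider idle probability vectors with distinct positive entries.

(i) If $\mathcal F$ is $\varepsilon$-separated and $K\le|\mathcal F|/2$, then every $K$-table policy $\psi$ satisfies, for some $\mu\in\mathcal F$,
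$$\liminf_{n\to\infty}\frac{R(n,\psi)}{n}>\frac\varepsilon2\,\mathrm{OPT}(\mu).$$

(ii) There is a centralized $K_\varepsilon(G,N)$-table policy $\psi$ that satisfies, for every $\mu$,
$$\limsup_{n\to\infty}\frac{R(n,\psi)}{n}\le\varepsilon\,\mathrm{OPT}(\mu).$$

*Proof:* See Appendix E. ■

Taking $\varepsilon=0$, Theorems 1–3 give the worst-case table sizes that are necessary and sufficient for sublinear regret.

## V. Conclusion

We have determined how far the online rank optimization of [4] can be replaced by precomputation. Exact optimality can require as many assignments, on a logarithmic scale, as there are partitions of $M$. A small fixed relative loss $\varepsilon$ reduces this to a polynomial whose degree has order $1/\sqrt\varepsilon$. The leading constants in the exponents for trees and unit disk graphs remain open, as does the smallest loss for which a table of bounded size suffices on every graph.

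## Appendix A
## Proof of Theorem 1

By (2), only the lower bound is needed. We first build a graph that offers a prescribed list of load vectors.

Let $Z=\{z^1,\dots,z^d\}$ be a set of nonnegative integer vectors of length $L$, where either $L\ge3$ or $L=d=2$. Choose integers $P>\sum_{t,i}z^t_i$ and $b\ge2PL^{d-1}$. The *selector* $\mathsf S(Z,P,b)$ has the following SUs.

- For each $x\in\{1,\dots,L\}^d$, there is a *cell* of $2P$ SUs. Each diagonal cell $(i,\dots,i)$ receives $b-2PL^{d-1}$ additional SUs.
- For each pair $(t,i)$, there are $z^t_i$ *private* SUs.

The *slice* $S_{t,i}$ consists of the cells with $x_t=i$ and the private SUs of $(t,i)$. Two SUs are adjacent exactly when no slice contains both. Thus $|S_{t,i}|=b+z^t_i$, the cells contain $Lb$ SUs in total, and there are fewer than $P$ private SUs.

*Lemma 1:* Suppose that an assignment on the selector uses at most $L$ ranks and serves an SU in every cell. Then, for some $t$, its rank classes are contained in $S_{t,1},\dots,S_{t,L}$, one in each slice.

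*Proof:* Choose a served representative of every cell. Two representatives are adjacent exactly when their indices differ in every coordinate. Greenwell and Lovász [16] (see also [17]) proved that, for $L\ge3$, every proper $L$-coloring of this graph is $x\mapsto x_t$ for some $t$, up to renaming the colors. For $L=d=2$, the graph is two disjoint edges and the same statement is immediate.

Now let $v\notin S_{t,i}$. If $v$ lies in cell $y$, choose $x$ with $x_t=i$ that differs from $y$ in every coordinate. If $v$ is private to $(u,i')$, choose $x$ with $x_t=i$ and $x_u\ne i'$. In both cases $v$ is adjacent to the representative of $x$, so it cannot have color $i$. ■

*Choice of lists.* Our parameters follow the limit shape of a random partition [18]. Put
$$\nu(x)=\frac1{e^x-1},\qquad h(u)=(1+u)\log(1+u)-u\log u .$$
Since $h(\nu(x))=x\nu(x)-\log(1-e^{-x})$, termwise integration gives
$$\int_0^\infty x\nu(x)\,dx=\frac{\pi^2}6,\qquad\int_0^\infty h(\nu(x))\,dx=\frac{\pi^2}3. \tag{3}$$

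Fix $\eta\in(0,1)$ and $L\ge3$, and let $T=(1-\eta)\sqrt{6M}/\pi$. Let $I$ be the set of integers $i$ for which $x_i=iL/T$ lies in $[\eta,1/\eta]$. For $i\in I$, set $\delta_i=\lfloor L\nu(x_i)\rfloor$. These numbers are at most $D=\lceil L\nu(\eta)\rceil$.

There are $\binom{L+\delta_i}{L}$ nonincreasing vectors in $\{0,\dots,\delta_i\}^L$. Let $Z_i$ be a largest subset on which both the sum and the sum of squares of the entries are constant. This restriction to a sphere is the device of Behrend [19]. The pigeonhole principle and the entropy bound for binomial coefficients give
$$\log|Z_i|\ge Lh(\delta_i/L)-\log\big[(L+D+1)(LD+1)(LD^2+1)\big].$$
By uniform continuity of $h$ on $[0,\nu(\eta)]$, it follows that
$$\log|Z_i|\ge L\big(h(\nu(x_i))-e_L\big), \tag{4}$$
where $e_L$ does not depend on $i$ or $M$, and $e_L\to0$ as $L\to\infty$ with $\eta$ fixed.

*The graph.* Choose constants $P$ and $B$, depending only on $\eta$ and $L$, so that $\mathsf S(Z_i,P,b)$ is defined for all $i\in I$ and $b\ge B$. Put
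$$b_i=B+\sum_{i'\in I,\ i'>i}\delta_{i'}.$$
Let $G$ consist of the selectors $\mathsf S(Z_i,P,b_i)$, with all edges between different selectors added. Take $N=L|I|$.

The function $x\nu(x)$ is decreasing. By (3), the number of SUs is therefore at most
$$\sum_{i\in I}(Lb_i+P)\le O(T)+T^2\sum_{i\in I}x_i\nu(x_i)\frac LT\le\frac{\pi^2}6T^2+O(T).$$
This is at most $M$ for large $M$.

*Assignments serving the most SUs.* Let $m_i$ be $Lb_i$ plus the common sum of the vectors in $Z_i$. Each rank is used in at most one selector. Suppose that selector $i$ uses $l_i$ ranks.

- If $l_i>L$, it serves fewer than $Lb_i+P\le m_i+P(l_i-L)$ SUs.
- If $l_i<L$, at least $L-l_i$ diagonal cells are entirely silent, because distinct diagonal cells are completely adjacent. It then serves fewer than $Lb_i+P-2P(L-l_i)\le m_i+P(l_i-L)$ SUs.
- If $l_i=L$ and some cell is entirely silent, it serves fewer than $m_i$ SUs.
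- If $l_i=L$ and no cell is entirely silent, Lemma 1 shows that it serves at most $m_i$ SUs. Equality holds exactly when its classes are the $L$ slices of one coordinate.

Since $\sum_i(l_i-L)\le0$, the maximum number of served SUs is $\sum_im_i$. The load vectors attaining it are exactly the permutations of the concatenations
$$\lambda=(b_i\mathbf 1+z_i)_{i\in I},\qquad z_i\in Z_i. \tag{5}$$
The vectors (5) are distinct and nonincreasing, and all have the same Euclidean norm.

For each such $\lambda$, take $\mu=\mathbf 1+\xi\lambda$ with $\xi>0$ sufficiently small. An optimal assignment $r$ first maximizes the number of served SUs, and then maximizes $\langle\lambda(r),\lambda\rangle$. By the Cauchy–Schwarz inequality, $\lambda(r)=\lambda$. These vectors $\mu$ thus form a $0$-separated family of size $\prod_i|Z_i|$.

Summing (4) gives
$$\liminf_{M\to\infty}\frac{\log K_0(M)}{\sqrt M}\ge\frac{(1-\eta)\sqrt6}{\pi}\int_\eta^{1/\eta}\big(h(\nu(x))-e_L\big)\,dx .$$
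Let $L\to\infty$ and then $\eta\to0$. By (3), the right side tends to $\pi\sqrt{2/3}$. ■

## Appendix B
## Proof of Theorem 2

All constants in this appendix may depend on $N$.

Andrews [20] proved that a full-dimensional polytope in $\mathbb R^N$ with integer vertices and volume $V$ has $O(V^{(N-1)/(N+1)})$ vertices. The convex hull of the load vectors contains $0$ and the unit vectors, and lies in $[0,M]^N$. One assignment for each of its vertices forms a $0$-table. This proves the upper bound.

For the lower bound, we add one segment in every short integer direction, as Jarník [21] did in the plane. Let
$$\mathcal C=\{\mu:\ 1=\mu_1>\mu_2>\dots>\mu_N>1/2\}.$$

*Lemma 2:* As $Q\to\infty$, the hyperplanes $\langle z,\mu\rangle=0$ with $z\in\mathbb Z^N$ and $0<\|z\|_\infty\le Q$ cut $\mathcal C$ into $\Omega(Q^{N(N-1)})$ regions.

*Proof:* We use three standard facts from the geometry of numbers [22]. Primitive integer vectors have positive density. For primitive $v$, the lattice $v^\perp\cap\mathbb Z^N$ has covolume $\|v\|_2$. Finally, by Minkowski's second theorem, the product of the successive minima of a lattice is at most a constant times its covolume.

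For large $H$, there are at least $c_1H^N$ primitive vectors $v$ with $0<v_1\le H$ and $v/v_1\in\mathcal C$. Let $\rho=\gamma H^{1/(N-1)}$, where $0<\gamma<1$. Discard each $v$ that is orthogonal to a primitive $z$ with $\|z\|_2\le\rho$.

For such a $z$, fix $j$ with $z_j\ne0$. The vectors $z_je_i-z_ie_j$, $i\ne j$, are independent, lie in $z^\perp$, and have length at most $H$. The lattice $z^\perp\cap\mathbb Z^N$ thus has a fundamental domain of diameter $O(H)$, and so has $O(H^{N-1}/\|z\|_2)$ points in $[0,H]^N$. Summing over $z$, we discard
$$O(H^{N-1}\rho^{N-1})=O(\gamma^{N-1}H^N)$$
vectors. Fix $\gamma$ so that at least $c_1H^N/2$ remain.

For a remaining $v$, every successive minimum of $v^\perp\cap\mathbb Z^N$ exceeds $\rho$. The largest is therefore $O(H/\rho^{N-2})$, which is at most $c_2H^{1/(N-1)}$. Take $H=\lfloor(Q/c_2)^{N-1}\rfloor$. Within the affine space $\mu_1=1$, each of the distinct points $v/v_1$ is then the unique intersection of some $N-1$ of our hyperplanes.

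Fix a generic linear function $\phi$ on this space. At each such point, the $N-1$ hyperplanes bound a cone on which $\phi$ is minimized only at the apex. Choose a region inside this cone whose closure contains the apex. This region meets $\mathcal C$, and it determines the apex as the unique minimizer of $\phi$ on its closure. Distinct points hence give distinct regions. ■

Let $y_j=(2(N-j)+1)Q$ for $1\le j\le N$. For each $z$ in Lemma 2, both $y$ and $y+z$ are nonnegative and nonincreasing. Form the selector $\mathsf S(\{y,y+z\},P,b)$ with $P=4N^2Q+1$ and $b=2PN$. It has $O(Q)$ SUs.

Its cells split into $N$ groups according to $x_2-x_1\bmod N$, and distinct cells in a group are completely adjacent. Each rank therefore serves at most $b$ SUs from the cells. For $\mu\in\mathcal C$, an assignment that leaves a cell entirely silent has throughput less than
$$b\sum_j\mu_j-2P\mu_N+P<b\sum_j\mu_j,$$
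so it is not optimal. By Lemma 1 and the rearrangement inequality, the unique optimal load vector is $b\mathbf 1+y+z$ if $\langle z,\mu\rangle>0$, and $b\mathbf 1+y$ if $\langle z,\mu\rangle<0$.

The disjoint union of these selectors has $O(Q^{N+1})$ SUs. One vector from each region in Lemma 2 gives a $0$-separated family for it. Taking $Q$ to be a sufficiently small constant multiple of $M^{1/(N+1)}$, rounded down, completes the proof. ■

## Appendix C
## Proof of Theorem 3

Let $\mu$ have distinct positive entries. In an optimal assignment, an SU of rank $j$ has a neighbor of every smaller rank. In a tree, induction shows that at least $2^{j-1}$ SUs, including itself, are reachable from it along paths of decreasing rank. Only ranks up to $1+\log_2M$ can therefore occur. Counting load vectors gives $K_0^{\rm tree}(M)\le(M+1)^{1+\log_2M}$.

For the lower bound, let $N=2s+1\ge3$, $Q=7^N$ and $w_j=\mu_j-\mu_{j+1}$. Let $\mathcal F$ consist of the $Q^s$ vectors for which

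- $w_N=3Q$;
- $w_j=1$ for odd $j<N$;
- $Qw_j\in\{Q+\tfrac12,Q+\tfrac32,\dots,2Q-\tfrac12\}$ for even $j$.

In particular, $1\le w_j\le2$ for all $j<N$.

We use a variant of the trees of Kubicka and Schwenk [8]. Let $\Gamma_1$ be a single SU. Let $\Gamma_j$ have a root adjacent to the roots of $2(j-i)+2$ copies of $\Gamma_i$, for every $i<j$. Since $\sum_{d\ge1}(2d+2)7^{-d}<3/4$, induction gives $|\Gamma_j|\le7^j$. The *standard* assignment gives rank $i$ to the root of every copy of $\Gamma_i$.

We claim that, for $\mu\in\mathcal F$ and $j\le N$, the standard assignment is optimal on $\Gamma_j$. We also claim that forbidding rank $j$ at the root lowers the optimum by exactly $w_j$ if $j<N$, and by at least $1$ if $j=N$.

Both claims follow by induction. Moving the root to rank $i<j$ gains at most $2(j-i)$ there, and loses at least $2(j-i)+2$ in the attached copies of $\Gamma_i$. The net loss is at least $2$. Giving the root a larger rank, or silencing it, loses at least $w_j$. For $j<N$, rank $j+1$ loses exactly $w_j\le2$. This proves the claims.

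For each odd $a<N$ and each integer $u$ with $Q<u<2Q$, create a *center*. Make it adjacent to the roots of $u+1$ copies of $\Gamma_a$, of $Q$ copies of $\Gamma_{a+1}$, and of $4Q$ copies of every other $\Gamma_j$ with $j\le N$. Relative to the sum of the optima of these copies, the best throughput of this component is

- $\mu_{a+1}-u$ if the center has rank $a$;
- $\mu_{a+1}-Qw_{a+1}$ if it has rank $a+1$;
- at most $\mu_1-4Q$ if it has another rank;
- $0$ if it is silent.

The first two values exceed $\mu_{a+1}-2Q$. The last two are smaller than this, since $\mu_1-\mu_{a+1}\le2N<2Q$ and $\mu_{a+1}\ge3Q$. Every optimal assignment thus gives the center rank $a$ if $u<Qw_{a+1}$, and rank $a+1$ otherwise. Any two members of $\mathcal F$ force different ranks at some center. Hence $\mathcal F$ is $0$-separated on the forest formed by all these components.

The forest has at most $sQ(1+4QN7^N)\le7^{4N}$ SUs. For every $\mu\in\mathcal F$, some optimal assignment is standard on all copies of $\Gamma_N$. Order the components, and connect consecutive ones by an edge between copies of $\Gamma_N$, from an SU of standard rank $1$ to one of standard rank $2$. The result is a tree with the same optimal values and no new assignments, so $\mathcal F$ remains separated.

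Take the largest odd $N$ with $7^{4N}\le M$. Then $\log|\mathcal F|=sN\log7\in\Omega(\log^2M)$. ■

## Appendix D
## Proof of Theorem 4

### A. Upper bound

By (2), we may assume $\varepsilon\ge1/M$. For a nonzero sorted load vector $\lambda$, extended by zeros, let $F(k)=\sum_{j\le k}\lambda_j$ and interpolate linearly. Then $F$ is concave and nondecreasing, $F(0)=0$, and
$$\langle\lambda,\mu\rangle=\sum_{k=1}^N(\mu_k-\mu_{k+1})F(k). \tag{6}$$

We use Bronshtein's theorem [23] in the following form. The concave $1$-Lipschitz functions from $[1,2]$ to $[0,2]$ can be partitioned into $\exp(O(\varepsilon^{-1/2}))$ classes, each of diameter at most $\varepsilon/2$ in the uniform norm.

Let $q=\lceil\varepsilon^{-1/2}\rceil$ and $k_l=q2^l$. Let $s$ be the least positive integer with $k_s\ge M/q$, so that $s\in O(\log(2\varepsilon M))$. For $0\le l<s$, put
$$m_l=\lceil\log_2F(k_l)\rceil,\qquad f_l(x)=2^{-m_l}F(k_lx),\quad x\in[1,2].$$
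By concavity, $f_l$ is $1$-Lipschitz with values in $(1/2,2]$, and successive values of $m_l$ differ by $0$ or $1$.

The *signature* of $\lambda$ records

1) the loads $\lambda_1,\dots,\lambda_q$;
2) the numbers $|\{j:\lambda_j\ge i\}|$ for $1\le i\le q$;
3) the integer $m_l$ and the class of $f_l$, for each $l<s$.

Each of the first two items is a nonincreasing $q$-tuple with sum at most $M$. Adding $(q-1,\dots,1,0)$ makes its entries distinct. The number of such tuples is therefore at most
$$\frac1{q!}\binom{M+q(q+1)/2}{q}\le\frac{(M+q^2)^q}{(q!)^2}\le\big(e^2(1+\varepsilon M)\big)^q.$$
The first item determines $m_0$, so the third has $\exp(O(qs))$ further possibilities. In total there are $\exp(O(q\log(2\varepsilon M)))$ signatures.

Suppose that $\lambda$ and $\tilde\lambda$ have the same signature. Their functions $F$ and $\tilde F$ agree on $[0,q]$. On $[k_l,k_{l+1}]$, we have
$$|F-\tilde F|\le\varepsilon2^{m_l-1}\le\varepsilon F.$$
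For $j>k_s$, both loads are at most $M/j<q$, so the second item implies $\lambda_j=\tilde\lambda_j$. Hence $\tilde F\ge(1-\varepsilon)F$ everywhere. By (6), one assignment for each signature that occurs in $G$ forms an $\varepsilon$-table.

### B. Lower bound

For $a\ge p\ge1$, let $\mathsf D(a,p)$ be the six-SU tree of Section I with its vertices replaced by cliques. The two central vertices become cliques $X$ and $Y$ of size $p$, and each leaf becomes a clique of size $a$. Cliques that replace adjacent vertices are completely joined.

This is a unit disk graph. Place $X$ near $(0,0)$ and its leaf cliques near $(-0.5,\pm0.7)$. Place $Y$ near $(0.9,0)$ and its leaf cliques near $(1.4,\pm0.7)$.

*Lemma 3:* Suppose that $N\ge a+2p$, and that $\mu$ takes the constant values $\mu^+$, $\theta$ and $\mu^-$ on the rank intervals $(a-p,a]$, $(a,a+p]$ and $(a+p,a+2p]$, respectively. Put $U=\sum_{j\le a}\mu_j$. Then the optimal throughput of $\mathsf D(a,p)$ is
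$$4U+p\theta+p\max\{\mu^-,\,2\theta-\mu^+\}. \tag{7}$$

*Proof:* Give $X$ the middle interval, and give its leaf cliques the first $a$ ranks. We may give $Y$ the last interval and its leaf cliques the first $a$ ranks. Alternatively, we may give $Y$ the first interval, and its leaf cliques the first $a-p$ ranks together with the middle interval. These assignments attain the two values in (7).

Conversely, let $J_X$ and $J_Y$ be the disjoint sets of ranks used by $X$ and $Y$, and write $(x)_+=\max\{x,0\}$. A leaf clique of $X$ earns at most
$$a\theta+\sum_{j\notin J_X}(\mu_j-\theta)_+=U-\sum_{j\in J_X}(\mu_j-\theta)_+,$$
and likewise for $Y$. The throughput is therefore at most
$$4U+\sum_{j\in J_X\cup J_Y}\big(\mu_j-2(\mu_j-\theta)_+\big).$$
The sum has at most $2p$ terms. Each of the $p$ middle ranks can contribute $\theta$. Every other rank contributes at most $\max\{\mu^-,2\theta-\mu^+\}$, which lies in $[0,\theta]$. This gives (7). ■

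Set
$$q=\Big\lfloor\frac1{20\sqrt{\bar\varepsilon}}\Big\rfloor,\qquad s=\Big\lfloor\log_4\frac M{16q^2}\Big\rfloor,\qquad N=q(4^s-1).$$
Then $q\ge1/(40\sqrt{\bar\varepsilon})$ and $s\ge\log_4(6\bar\varepsilon M)$.

Divide the ranks into consecutive *windows* $(l,i)$, in lexicographic order, where $0\le l<s$ and $0\le i<q$. Window $(l,i)$ consists of three intervals of $4^l$ ranks each. On its first and last intervals, give $\mu$ the values
$$\mu^+=2^{-l}\Big(1-\frac i{2q}\Big),\qquad\mu^-=2^{-l}\Big(1-\frac{i+1}{2q}\Big).$$
On its middle interval, use either $\mu^+$ or $\mu^-$, according to one bit. Every binary word of length $qs$ thus defines a nonincreasing vector $\mu$.

For window $(l,i)$, take $2^{s-l}$ copies of $\mathsf D(a,4^l)$, where $a$ is the last rank of its first interval. Let $G$ be the disjoint union of all these copies. It is a unit disk graph. Window $(l,i)$ ends before rank $q4^{l+1}$, so each of its copies has at most $16q4^l$ SUs. Hence $G$ has at most $16q^2 4^s\le M$ SUs.

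By (7), one such copy has optimal throughput at most $4\sum_{l'\le l}3q2^{l'}\le24q2^l$. For every word, it follows that
$$\mathrm{OPT}(\mu)\le24q^2s\,2^s. \tag{8}$$

Let $\mu$ and $\mu'$ come from words that differ in at least $qs/4$ positions. For any assignment, the sum of its throughput losses at $\mu$ and $\mu'$ is at least
$$\mathrm{OPT}(\mu)+\mathrm{OPT}(\mu')-2\,\mathrm{OPT}\Big(\frac{\mu+\mu'}2\Big). \tag{9}$$
Each component of $G$ contributes a nonnegative amount to (9), by convexity. If the bits of its window differ, Lemma 3 shows that it contributes $4^l(\mu^+-\mu^-)=2^l/(2q)$. Each such window thus contributes $2^s/(2q)$, and (9) is at least $s2^s/8$.

If the assignment were $\varepsilon$-optimal for both vectors, (8) would bound the sum of its losses by
$$48\varepsilon q^2s2^s\le\tfrac{48}{400}\,s2^s<s2^s/8,$$
a contradiction.

By Hoeffding's inequality, a Hamming ball of radius $qs/4$ contains at most a fraction $e^{-qs/8}$ of all words. The Gilbert–Varshamov greedy selection therefore gives at least $e^{qs/8}$ words at mutual distance at least $qs/4$. They define an $\varepsilon$-separated family, so $\log K_\varepsilon(G,N)\ge qs/8$. The bounds on $q$ and $s$ complete the proof. ■

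## Appendix E
## Proof of Proposition 1

(i) Relabel the ranks of each table entry so that its loads are nonincreasing. No bijection between ranks and channels earns more than this sorted entry. Each sorted entry is $\varepsilon$-optimal for at most one member of $\mathcal F$. By averaging, there is a $\mu\in\mathcal F$ for which, with probability at least $1/2$, no sorted entry is $\varepsilon$-optimal.

There are finitely many assignments, so those that are not $\varepsilon$-optimal all lose at least some $g>\varepsilon\,\mathrm{OPT}(\mu)$. On the event above, every slot governed by the table has conditional expected regret at least $g$. Every other slot has nonnegative conditional expected regret. Hence $R(n,\psi)\ge g(n/2-o(n))$.

(ii) Fix an $\varepsilon$-table of minimum size. At times $2,4,8,\dots$, the central processor sorts the estimates of one SU and announces the entry with the highest estimated throughput. In slot $t$, each SU senses a uniformly random channel with probability $1/t$. Otherwise it follows its rank in its own empirical order of the channels, as in [4].

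Every SU senses every channel infinitely often, so all estimates converge almost surely. From some finite time on, all empirical orders are correct and the announced entry is a best entry for the true $\mu$. The probability that any SU explores tends to zero. By bounded convergence, the expected regret per slot tends to the loss of a best entry, which is at most $\varepsilon\,\mathrm{OPT}(\mu)$. ■
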